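# Discrete Universal Filtering Through a Single Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete filter causally estimates an individual sequence that it observes through a known discrete memoryless channel. Ordentlich, Weissman, Weinberger, Somekh–Baruch and Merhav constructed such a filter from the LZ78 incremental parsing rule, and bounded its excess loss over the best finite–memory filter of any order. Their proof reduces the bound to results of prediction theory. We give a short, self–contained proof for the same filter, with the same constants. We rescale the estimated losses to lie between 1 and 2. The estimated loss of the filter at each step is then at most the increase of a potential at the current node of the parsing tree, with no error term, and the theorem follows by summation. We also prove universality with respect to finite–state filters directly, without approximating them by finite–memory filters.

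## 1 Introduction

The LZ78 incremental parsing rule [13] assigns to each symbol of a sequence a context. Most of these contexts are long, yet few of them are distinct. A procedure that competes with the best constant action, run separately in each context, therefore competes with every finite–memory machine. This principle was developed for binary prediction by Feder, Merhav and Gutman [2], and for other loss functions by Weinberger and Ordentlich [10].

In the filtering problem the clean sequence is never revealed, so the losses cannot be observed. Ordentlich, Weissman, Weinberger, Somekh–Baruch and Merhav [8] showed that the principle still applies. Their main result [8, Theorem 6.1] bounds the excess loss of the *dynamic IP (incremental parsing) universal filter* in terms of the number of phrases in the noisy sequence. The proof sets up a correspondence between filters and predictors, developed further in [11], and invokes a regret bound for an IP predictor. That bound, whose proof is omitted in [8], applies the method of [2, 10] to Hannan's randomized procedure [3]. The main difficulty lies in the analysis of this procedure.

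The shortest complete proof that we can assemble from the literature uses the analysis of Kalai and Vempala [6] (see also [5]) at this point. It introduces an auxiliary predictor that sees one symbol ahead, and then takes four steps:

1. An induction shows that the auxiliary predictor has no regret on the perturbed data.
2. The accumulated effect of the changing perturbation is bounded.
3. The auxiliary and actual predictors are compared through the overlap of two cubes.
4. The errors of these comparisons are summed over time.

An alternative is the framework of Abernethy, Lee, Sinha and Tewari [1]. It views the expected action as the gradient of a smoothed potential and splits the regret into three penalties, which are bounded separately.

In this work, we replace the whole analysis by one inequality about a piecewise linear function, Lemma 5.2. Adding a constant to all losses changes neither the filter nor its excess loss. It does, however, make the smoothed potential rise faster as the perturbation grows. For losses between 1 and 2, the rise of the potential covers the entire loss of the filter at every step. There is then no auxiliary predictor, no induction on leaders, and no series of errors to sum. Nor do we need classes of predictors or their correspondence with classes of filters. The proof of the main theorem uses no outside result beyond one–variable calculus and the Cauchy–Schwarz inequality.

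Several ingredients are inherited. The unbiased estimate of the loss is that of [8], and goes back to the compound decision problem [9]. The potential is the smoothed envelope of [1]. The cancellation between two intervals in (15) below is a one–dimensional relative of the overlap argument of [6], and the count over contexts follows [2]. Our contribution is the shift of the losses, with the resulting one–step inequality and its proof from slopes alone.

We also shorten the passage to finite–state filters. In [8] it relies on the approximation theorem of Merhav and Feder [7]. Optimizing the order in the bounds of [8] gives an excess loss of $O((\log n)^{-1/3})$, while our direct argument gives $O((\log n)^{-1/2})$. We do not treat the second, static, filter of [8]. The more recent LZ78–based filters of [12] are different algorithms, whose universality is established for stochastic sources.

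Sections 2 and 3 fix the notation and the problem. Section 4 introduces the shifted losses. Section 5 defines the filter and proves the main theorem. Section 6, on which the main theorem does not depend, treats finite–state filters.

## 2 Notation and preliminaries

The clean, noisy and reconstruction alphabets are finite sets $\mathcal X$, $\mathcal Z$ and $\hat{\mathcal X}$, and $m=|\mathcal Z|$. We write $\xi[z]$ for a component of a vector $\xi$, and $e_z$ for a unit coordinate vector. As in [8], the loss function $\Lambda(x,\hat x)$ is nonnegative, and the channel matrix $\Pi(x,z)$ has full row rank. The rank condition allows us to fix $h:\mathcal Z\to\mathbf R^{\mathcal X}$ with

$$\sum_z \Pi(x,z)\,h(z)=e_x\qquad\text{for all }x\in\mathcal X. \tag{1}$$

Put

$$\Lambda_{max}=\max_{x,\hat x}\Lambda(x,\hat x),\qquad h_{max}=\max_z\|h(z)\|_1,\qquad D=h_{max}\Lambda_{max}.$$

We assume $D>0$, since otherwise all losses vanish.

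An *estimator* is a map $v:\mathcal Z\to\hat{\mathcal X}$, and $\mathcal V$ is the finite set of estimators. The risk vector $\rho(v)\in\mathbf R^{\mathcal X}$ has components

$$\rho(v)[x]=\sum_z\Pi(x,z)\,\Lambda(x,v(z))\ \in[0,\Lambda_{max}]. \tag{2}$$

For $\xi\in\mathbf R^{\mathcal Z}$, let

$$B(\xi)=\arg\min_{v\in\mathcal V}\ \sum_z\xi[z]\,h(z)^T\rho(v), \tag{3}$$

with ties broken by any fixed ordering. This is the estimator denoted $B_h(\xi,\cdot)$ in [8].

## 3 The universal filtering problem

Throughout, the clean sequence $x^n$ is fixed. The noisy symbols $Z_1,\dots,Z_n$ are independent, with $\Pr\{Z_t=z\}=\Pi(x_t,z)$. A filter $\hat{\mathbf X}$ assigns to each $z^t$ a distribution $\hat X_t(z^t)$ on $\hat{\mathcal X}$, and its normalized loss is

$$L_{\hat{\mathbf X}}(x^n,z^n)=\frac1n\sum_{t=1}^n\sum_{\hat x}\Lambda(x_t,\hat x)\,\hat X_t(z^t)[\hat x]. \tag{4}$$

A *finite–state filter* has a finite state space $\mathcal S$ and an initial state $s_1$, and operates by

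$$\hat X_t(z^t)=f(s_t,z_t),\qquad s_{t+1}=g(s_t,z_t). \tag{5}$$

It is a *finite–memory filter of order $k$* if $\mathcal S=\mathcal Z^k$ and $s_t=z_{t-k}^{t-1}$, where $s_1$ supplies the symbols before time 1. We write $\phi_{\mathcal S}(x^n)$ for the minimum of $EL_{\hat{\mathbf X}}(x^n,Z^n)$ over filters with state space $\mathcal S$, and $\mu_k(x^n)$ for the minimum over finite–memory filters of order $k$.

The expected loss is affine in each distribution $f(s,z)$, so deterministic filters attain both minima. At time $t$, a deterministic filter applies to $z_t$ the estimator $v_t=f(s_t,\cdot)$, which depends only on $z^{t-1}$. We write $v(s,u)$ for the estimator that it would apply after reading the string $u$ from state $s$.

## 4 Filtering with costs between 1 and 2

Define the *cost* of the estimator $v$ on the noisy symbol $z$ by

$$r(v)[z]=1+\frac1D\Big(h(z)^T\rho(v)-\min_{v'\in\mathcal V}h(z)^T\rho(v')\Big). \tag{6}$$

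By (2), $|h(z)^T(\rho(v)-\rho(v'))|\le D$. Hence every cost lies in $[1,2]$.

**Lemma 4.1** *If $V$ and $V'$ are random estimators, each independent of $Z_t$, then*

$$E\Lambda(x_t,V(Z_t))-E\Lambda(x_t,V'(Z_t))=D\cdot E\big(r(V)[Z_t]-r(V')[Z_t]\big). \tag{7}$$

*Proof:* For fixed $v$, (1) and (2) give $E\,h(Z_t)^T\rho(v)=\rho(v)[x_t]=E\Lambda(x_t,v(Z_t))$. By independence, the outer terms remain equal when $v$ is replaced by $V$ or $V'$. Subtract the two identities and use (6). □

Next, consider the Bayes envelope of the costs,

$$R(\xi)=\min_{v\in\mathcal V}\ \xi^Tr(v).$$

The objective in (3) equals $D\,\xi^Tr(v)$ plus a term free of $v$, so $B(\xi)$ attains this minimum. On any line parallel to $e_z$, the function $R$ is a minimum of finitely many affine functions, and is therefore continuous and piecewise linear. Away from its corners, it has the slope of any affine function attaining the minimum. Thus, at all but finitely many points of the line,

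$$\frac{\partial R(\xi)}{\partial\xi[z]}=r(B(\xi))[z]\in[1,2]. \tag{8}$$

In particular, adding a nonnegative vector $\zeta$ to $\xi$ raises $R$ by at least $\|\zeta\|_1$ and at most $2\|\zeta\|_1$.

## 5 Dynamic IP universal filter

Incremental parsing reads $z^n$ from left to right, and closes the current phrase as soon as it differs from all earlier phrases. The last phrase may be incomplete, in which case it repeats an earlier one. Let $c=c(z^n)\ge1$ be the number of complete phrases. Counting the incomplete phrase as well would only weaken the bounds below.

The *context* $u_t$ is the part of the current phrase that precedes $z_t$. It is determined by $z^{t-1}$, and is the node of the parsing tree occupied at time $t$. Every context is a proper prefix of a complete phrase, so it is either empty or one of the first $c-1$ phrases. Hence at most $c$ distinct contexts occur.

The symbols previously seen in the current context are counted by the vector

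$$\xi_t=\sum_{i<t:\ u_i=u_t}e_{z_i}.$$

In the notation of [8], $\xi_t$ is the vector $\bar w(z^{t-1})$ of counters at the children of the current node, and $\|\xi_t\|_1$ is their sum $w(z^{t-1})$. Let $\mathbf U$ be uniform on $[0,\sqrt{6/m}\,]^{\mathcal Z}$ and independent of the noise. Note that $E\|\mathbf U\|_1=\frac12\sqrt{6m}$. The dynamic IP universal filter $\hat{\mathbf X}^*$ is given by

$$\hat X^*_t(z^t)[\hat x]=\Pr\{V_t(z_t)=\hat x\},\qquad V_t=B\Big(\xi_t+\sqrt{\|\xi_t\|_1+1}\ \mathbf U\Big). \tag{9}$$

**Theorem 5.1** ([8, Theorem 6.1]) *For every clean sequence $x^\infty$ and all integers $n\ge1$ and $k\ge0$,*

$$EL_{\hat{\mathbf X}^*}(x^n,Z^n)\le\mu_k(x^n)+h_{max}\Lambda_{max}\left[\frac{k\cdot Ec(Z^n)}{n}+\sqrt{\frac{6|\mathcal Z|}{n}}\,E\sqrt{c(Z^n)}\right]. \tag{10}$$

*Consequently, for every $k$,*

$$\limsup_{n\to\infty}\big[EL_{\hat{\mathbf X}^*}(x^n,Z^n)-\mu_k(x^n)\big]\le0. \tag{11}$$

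To prove the theorem, we give a context with count vector $\xi$ the potential

$$\Phi(\xi)=E\,R\Big(\xi+\sqrt{\|\xi\|_1}\ \mathbf U\Big). \tag{12}$$

Thus $\Phi(0)=0$. The next lemma shows that the expected cost of a step never exceeds the increase in potential.

**Lemma 5.2** *For every count vector $\xi$, with $w=\|\xi\|_1$, and every $z\in\mathcal Z$,*

$$E\,r\big(B(\xi+\sqrt{w+1}\,\mathbf U)\big)[z]\le\Phi(\xi+e_z)-\Phi(\xi). \tag{13}$$

*Proof:* The point $W=\xi+\sqrt{w+1}\,\mathbf U$ is uniform on a cube of side $a=\sqrt{6(w+1)/m}$. Since the slopes of $R$ are at least 1,

$$ER(W)-\Phi(\xi)\ \ge\ (\sqrt{w+1}-\sqrt w)\,E\|\mathbf U\|_1\ \ge\ \frac{\sqrt{6m}}{4\sqrt{w+1}}\ =\ \frac{3}{2a}. \tag{14}$$

Now fix all coordinates of $W$ except the $z$–th. Write $R(W)=\psi(Y)$, where $Y=W[z]-\xi[z]$ is uniform on $[0,a]$. By (8), $\psi(a+y)\ge\psi(a)+y$ and $\psi(y)\le\psi(0)+2y$ for $y\ge0$. Since $\int_1^{a+1}\psi-\int_0^a\psi=\int_a^{a+1}\psi-\int_0^1\psi$, we get

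$$E[\psi(Y+1)-\psi(Y)]=\frac1a\int_0^1[\psi(a+y)-\psi(y)]\,dy\ \ge\ \frac{\psi(a)-\psi(0)}{a}-\frac1{2a}. \tag{15}$$

The first term on the right equals $E\psi'(Y)$, which by (8) is the conditional mean of $r(B(W))[z]$. Average over the other coordinates, and note that $ER(W+e_z)=\Phi(\xi+e_z)$. This gives

$$\Phi(\xi+e_z)-ER(W)\ \ge\ E\,r(B(W))[z]-\frac1{2a}.$$

Adding (14) proves (13). □

*Proof of Theorem 5.1:* Fix $z^n$. For each context $u$ that occurs, let $N_u=\sum_{t\le n:\,u_t=u}e_{z_t}$ and $n_u=\|N_u\|_1$, so that $\sum_un_u=n$. Sum (13) over time. The increments telescope within each context, and so

$$\sum_{t=1}^nE_{\mathbf U}\,r(V_t)[z_t]\ \le\ \sum_u\Phi(N_u)\ \le\ \sum_u\Big(R(N_u)+\sqrt{6mn_u}\Big)\ \le\ \sum_uR(N_u)+\sqrt{6mnc}. \tag{16}$$

The second inequality holds because the slopes of $R$ are at most 2. The third is Cauchy–Schwarz over at most $c$ contexts.

Let $v_1,\dots,v_n$ be the estimators applied by a deterministic filter attaining $\mu_k(x^n)$. This filter remembers only $k$ symbols. Hence $v_t=v(s_1,u_t)$ throughout the first phrase, and at all but the first $k$ positions of each of the at most $c$ later phrases. Two costs differ by at most 1, so

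$$\sum_uR(N_u)\ \le\ \sum_uN_u^T\,r(v(s_1,u))\ =\ \sum_{t=1}^nr(v(s_1,u_t))[z_t]\ \le\ \sum_{t=1}^nr(v_t)[z_t]+kc. \tag{17}$$

Combine (16) and (17), average over $Z^n$, and multiply by $D/n$. Both $V_t$ and $v_t$ are functions of $(Z^{t-1},\mathbf U)$, which is independent of $Z_t$. Lemma 4.1 therefore turns the result into (10).

Finally, the complete phrases are distinct. For any integer $l\ge1$, at most $(m+1)^l$ of them have length at most $l$, and at most $n/l$ are longer. Taking $l=\lceil\frac12\log_{m+1}n\rceil$ for $n\ge2$ gives $\max_{z^n}c(z^n)=O(n/\log n)$, and (11) follows. □

*Remark 1.* The proof has room to spare. If the leading 1 in (6) is replaced by $1/3$, the slopes lie in $[1/3,4/3]$. The right side of (14) becomes $1/(2a)$ and (15) is unchanged, so Lemma 5.2 still holds. The square–root terms in (16) and (10) are then multiplied by $2/3$.

*Remark 2.* One may also let the weight $w$ of a node include the visit that created it, so that $w=\|\xi\|_1+1$. The bound (10) is unaffected. For such a node, use $\sqrt{\|\xi\|_1+1}$ in (12). Lemma 5.2 has the same proof, and now $\Phi(0)\ge\frac12\sqrt{6m}$. Since $n_u\ge1$,

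$$\Phi(N_u)-\Phi(0)\le R(N_u)+\sqrt{6m}\,\big(\sqrt{n_u+1}-\tfrac12\big)\le R(N_u)+\sqrt{6mn_u},$$

which is what (16) requires.

## 6 Direct comparison with finite–state filters

Finite memory was used only in (17). Within a phrase, a finite–state filter is determined by the context and by its state at the start of the phrase. As in the analysis of LZ78 compression [13], we pay $\ln|\mathcal S|$ per phrase for not knowing that state. We do so by the usual exponential moment method, based on Hoeffding's lemma [4]: if a random variable $Y$ has mean zero and lies in an interval of length 1, then $Ee^{\eta Y}\le e^{\eta^2/8}$ for all $\eta>0$.

**Theorem 6.1** *For every clean sequence $x^\infty$, every $n\ge1$ and every finite $\mathcal S$,*

$$EL_{\hat{\mathbf X}^*}(x^n,Z^n)\le\phi_{\mathcal S}(x^n)+h_{max}\Lambda_{max}\Big(\sqrt{6|\mathcal Z|}+\sqrt{\ln|\mathcal S|}\Big)\,E\sqrt{\frac{c(Z^n)}{n}}. \tag{18}$$

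*For fixed $\mathcal S$, the last term is $O((\log n)^{-1/2})$, uniformly in the clean sequence.*

*Proof:* Fix $z^n$ and $\eta>0$. Take a deterministic filter attaining $\phi_{\mathcal S}(x^n)$, and let $v_1,\dots,v_n$ be the estimators that it applies. Let $y_1,\dots,y_q$ be all the phrases, including an incomplete one, so that $q\le c+1\le2c$. Let $\sigma_i$ be the state of the filter at the start of $y_i$.

For each context $u$ and state $s$, put

$$p_u=N_u/n_u,\qquad d_s(u,z)=(p_u-e_z)^T\,r(v(s,u)).$$

When $z$ has distribution $p_u$, the variable $d_s(u,z)$ has mean zero and lies in an interval of length 1. Define $M_s$ on prefixes of phrases by

$$M_s(\emptyset)=1,\qquad M_s(uz)=M_s(u)\,e^{\eta d_s(u,z)-\eta^2/8}.$$

Telescope along each phrase and group the terms by context. Hoeffding's lemma gives

$$\sum_{i=1}^q\big(M_s(y_i)-1\big)=\sum_un_uM_s(u)\sum_zp_u[z]\Big(e^{\eta d_s(u,z)-\eta^2/8}-1\Big)\le0.$$

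Thus $\sum_iM_{\sigma_i}(y_i)\le\sum_s\sum_iM_s(y_i)\le q|\mathcal S|$. Within the $i$–th phrase we have $v_t=v(\sigma_i,u_t)$, so concavity of the logarithm yields

$$q\ln|\mathcal S|\ \ge\ \sum_{i=1}^q\ln M_{\sigma_i}(y_i)\ =\ \eta\sum_{t=1}^n(p_{u_t}-e_{z_t})^Tr(v_t)-\frac{n\eta^2}{8}.$$

Since $p_u^Tr(v)\ge R(N_u)/n_u$ for every $v$, we also have $\sum_tp_{u_t}^Tr(v_t)\ge\sum_uR(N_u)$. As $\eta$ was arbitrary,

$$\sum_uR(N_u)-\sum_{t=1}^nr(v_t)[z_t]\ \le\ \inf_{\eta>0}\Big(\frac{q\ln|\mathcal S|}{\eta}+\frac{n\eta}{8}\Big)\ =\ \sqrt{\frac{nq\ln|\mathcal S|}{2}}\ \le\ \sqrt{nc\ln|\mathcal S|}. \tag{19}$$

Use (19) in place of (17), and finish as in the proof of Theorem 5.1. □
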